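\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\begin{document}
\title{When Are Stable Linear Encoders Optimal?\\ A Sharp Cauchy Inequality and an Exactly Solvable Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bottleneck problems for $X=Y+A$, where $Y$ and $A$ are independent isotropic $\alpha$-stable vectors in $\R^n$. Our main result is a sharp inequality for Cauchy vectors that plays the role of the entropy power inequality in the Gaussian problem. It solves the Cauchy bottleneck over all encoders, at every rate and in every dimension, when dependence is measured by the R\'enyi divergence of order $2/(n+1)$ from the product law to the joint law. For scalars this measure is the lautum information. The optimal encoder adds Cauchy noise and is unique up to sufficiency. Among all stability indices and all orders from mutual to lautum information, this case and the Gaussian information bottleneck are the only ones with optimal stable linear encoders. For mutual information and every $\alpha<2$, we also find the exact information curve per coordinate as $n\to\infty$.
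\end{abstract}

\section{Introduction}
In the information bottleneck (IB) problem~\cite{TPB}, an observation $X$ is mapped to a representation $T$ that should depend weakly on $X$ and strongly on a hidden variable $Y$. Few instances can be solved exactly. The basic continuous one is the Gaussian IB~\cite{CGTW}. If $X$ and $Y$ consist of $n$ independent Gaussian pairs with correlation $\rho$, the entropy power inequality (EPI) gives, for every Markov chain $Y\to X\to T$,
\begin{equation}\label{eq:gauss}
e^{-\frac2nI(Y;T)}\ge 1-\rho^2+\rho^2e^{-\frac2nI(X;T)}.
\end{equation}
Adding white Gaussian noise to $X$ achieves equality.

Park, Fahs and Assaad~\cite{PFA} asked how much of this survives under heavy tails. They took scalar $X=Y+A$, with $Y$ and $A$ independent and symmetric $\alpha$-stable, and considered encoders $T=kX+N$ with stable noise $N$. At rate $R=I(X;T)$, these achieve the relevance
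\begin{equation}\label{eq:lsib}
I_{\rm linear}(R)=-\frac1\alpha\log\left(1-\rho^\alpha+\rho^\alpha e^{-\alpha R}\right),
\end{equation}
where $\rho$ is the ratio of the scales of $Y$ and $X$. Although \eqref{eq:lsib} has the Gaussian form, they proved that these encoders are suboptimal for every $\alpha<2$. Three questions remain. Does some heavy-tailed stable law obey a sharp counterpart of \eqref{eq:gauss}? Is \eqref{eq:lsib} the optimum of any unrestricted bottleneck problem? What is the true curve for mutual information?

We answer the first two questions positively for the Cauchy law, using the family of dependence measures $L_r(X;T)=D_r(P_XP_T\|P_{XT})$, where $D_r$ is the R\'enyi divergence. For $\alpha=1$ and $r=2/(n+1)$, we prove that every encoder satisfies
\begin{equation}\label{eq:cauchy}
e^{-L_r(Y;T)}\ge 1-\rho+\rho\,e^{-L_r(X;T)}.
\end{equation}
At a positive finite rate, equality forces the encoder to be equivalent to adding Cauchy noise. In the scalar model of~\cite{PFA}, the curve \eqref{eq:lsib} with $\alpha=1$ therefore becomes exactly optimal when the two arguments of the relative entropy are exchanged. We then show that no other non-Gaussian index, and no other order in $[0,1]$, has optimal stable linear encoders. We answer the third question in the limit of high dimension, where the optimum is a water-filling over the norm of $X$. It remains open in fixed dimension.

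Bottleneck problems for general $f$-informations, which include ours, were formulated by Hsu \emph{et al.}~\cite{HASC}, who solved binary symmetric cases. Lautum information is due to Palomar and Verd\'u~\cite{PV}, and Verd\'u~\cite{Verdu} develops many information-theoretic formulas for Cauchy laws. The earlier sharp data processing results that we know for stable pairs are linear. They identify the maximal correlation~\cite{BDK,CC} and the strong data processing constant of partial sums~\cite{KN}, which describe only the start of an information curve. Inequality \eqref{eq:cauchy} is tight along the whole curve.

Behind \eqref{eq:cauchy} is an inequality for positive harmonic functions whose extremals are Poisson kernels. It is related to reverse hypercontractivity~\cite{MOS} and to the sharp inequalities for harmonic extensions in~\cite{HWY}, but to our knowledge it is new even for $n=1$. The proof follows Burkholder's general strategy of finding a special subharmonic function~\cite{Burk}. Harmonicity of the Cauchy density was recently used for a different purpose, an information--estimation inequality, in~\cite{LZ}.

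\section{Preliminaries}
\subsection{Bottleneck of Order $r$}
For $0<r\le1$, put $q=1-r$ and $\Lambda(s)=(s^q-1)/q$, with $\Lambda(s)=\log s$ when $q=0$. Thus $\Lambda'(s)=s^{-r}$ and $\Lambda(s)\le s-1$. For an integrable random variable $U\ge0$, let
\[
\|U\|_q=(\E U^q)^{1/q},\qquad \|U\|_0=\exp\E\log U,
\]
so that $\Lambda(\|U\|_q)=\E\Lambda(U)$. We use the reverse Minkowski inequality
\begin{equation}\label{eq:mink}
\|U+U'\|_q\ge\|U\|_q+\|U'\|_q
\end{equation}
and its integral form. If $\|U\|_q>0$, equality in \eqref{eq:mink} forces $U'$ to be a constant multiple of $U$.

An \emph{encoder} is a variable $T$, with values in a standard Borel space, such that $Y\to X\to T$ is a Markov chain. Let $\ell$ be the density, with respect to $P_XP_T$, of the absolutely continuous part of $P_{XT}$. Define
\[
L_r(X;T):=D_r(P_XP_T\|P_{XT})=-\log\|\ell\|_q,
\]
where the norm is taken under $P_XP_T$. Then $L_1$ is the lautum information, and $L_{1/2}$ is twice the Bhattacharyya distance between the joint and product laws. Since $L_r/r\to I$ as $r\downarrow0$, we set $L_0:=I$. The information curve of order $r\in[0,1]$ is
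\[
F_r(R):=\sup\{L_r(Y;T):\ L_r(X;T)\le R\}.
\]
An encoder is \emph{optimal of order $r$} if $L_r(Y;T)=F_r(L_r(X;T))$.

\subsection{Isotropic Stable Laws}
An isotropic $\alpha$-stable vector in $\R^n$ with scale $\gamma>0$ has characteristic function $e^{-\gamma^\alpha|\theta|^\alpha}$, where $0<\alpha\le2$. For $\alpha<2$ it has the law of $\sqrt V G$, where $G$ is standard Gaussian and $V$ is an independent positive $(\alpha/2)$-stable variable with $\E e^{-sV}=e^{-\gamma^\alpha(2s)^{\alpha/2}}$~\cite{ST}.

For $\alpha=1$ its density is the Poisson kernel
\[
C_\gamma(x)=c_n\gamma\,(|x|^2+\gamma^2)^{-(n+1)/2}.
\]
If $\int|f|C_1<\infty$, the \emph{Poisson integral} $(x,y)\mapsto(C_y*f)(x)$ is harmonic on $\R^n\times(0,\infty)$. We write $\nabla$ and $\Delta$ for the gradient and Laplacian in all $n+1$ variables, and $\mathbf e=(0,\dots,0,1)$. Further facts are collected in Appendix~\ref{app:stable}.

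\section{Main Results}
\subsection{Additive Model}
Let $X=Y+A$, where $Y$ and $A$ are independent isotropic $\alpha$-stable vectors with scales $\gamma_Y$ and $\gamma_A$. Set
\[
\gamma_X^\alpha=\gamma_Y^\alpha+\gamma_A^\alpha,\qquad \rho=\gamma_Y/\gamma_X.
\]
Following~\cite{PFA}, a \emph{stable linear encoder} is $T=kX+N$, with $N$ isotropic $\alpha$-stable and independent of $(Y,A)$. We exclude the trivial case $k=0$ and normalize to $k=1$. Throughout this section,
\begin{equation}\label{eq:critical}
\alpha=1,\qquad r=\frac2{n+1},\qquad q=\frac{n-1}{n+1}.
\end{equation}

\subsection{The Cauchy Inequality}
\begin{theorem}[Sharp Cauchy inequality]\label{thm:main}
Under \eqref{eq:critical}, every $f\ge0$ with $0<\E f(X)<\infty$ satisfies
\begin{equation}\label{eq:main}
\big\|\E[f(X)\,|\,Y]\big\|_q\ \ge\ (1-\rho)\,\E f(X)+\rho\,\|f(X)\|_q .
\end{equation}
Equality holds if and only if $f$ is almost everywhere a constant or a multiple of $C_m(\cdot-t)$ for some $m>0$ and $t\in\R^n$.
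\end{theorem}

The proof turns the right-hand side into a function on a half-space and shows that $\Lambda$ of this function is subharmonic. The value of $q$ enters through a sharp gradient estimate, Lemma~\ref{lem:gradient} in Appendix~\ref{app:lemmas}.

\begin{proof}
Write $b=\gamma_A$ and $g=C_b*f$, so that $\E[f(X)|Y]=g(Y)$ and $1-\rho=b/\gamma_X$. Suppose first that $\|f(X)\|_q>0$, so that $\Lambda(f(X))$ is integrable.

\emph{Step 1: a subharmonic function.} Let $u$ be the Poisson integral of $f$, and define $w$ by letting $\Lambda(w)$ be the Poisson integral of $\Lambda(f)$. Jensen's inequality gives $0<w\le u$, and harmonicity gives
\[
\Delta u=0,\qquad \Delta w=r|\nabla w|^2/w.
\]
Put $H=u-w$. For $y\ge b$, define
\[
\theta=b/y,\qquad S=\theta u+(1-\theta)w=w+\theta H.
\]
Since $\nabla\theta=-\theta\mathbf e/y$ and $\Delta\theta=2\theta/y^2$,
\begin{align*}
\nabla S&=(1-\theta)\nabla w+\theta\left(\nabla u-H\mathbf e/y\right),\\
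\Delta S&=(1-\theta)\,r\frac{|\nabla w|^2}{w}+\frac{2\theta}{y^2}\,(H-y\,\partial_yH).
\end{align*}
The map $(p,s)\mapsto|p|^2/s$ is convex for $s>0$, so
\[
\frac{|\nabla S|^2}{S}\le(1-\theta)\frac{|\nabla w|^2}{w}+\frac{\theta}{y^2}\frac{|y\nabla u-H\mathbf e|^2}{u}.
\]
Combining these formulas, the terms in $\nabla w$ cancel:
\begin{equation}\label{eq:subharm}
S^{r}\Delta\Lambda(S)=\Delta S-r\frac{|\nabla S|^2}{S}
\ge\frac{2\theta}{y^2}\left[H-y\,\partial_yH-\frac{|y\nabla u-H\mathbf e|^2}{(n+1)u}\right].
\end{equation}
The bracket is nonnegative by Lemma~\ref{lem:gradient}. Hence $\Lambda(S)$ is subharmonic on $\{y>b\}$.

\emph{Step 2: the mean value inequality.} Start a Brownian motion $Z$ in $\R^{n+1}$ at $z_0=(0,\gamma_X)$, and let $\tau$ be its hitting time of $\{y=b\}$. Then $Z_\tau$ has the law of $(Y,b)$, and $S(\cdot,b)=g$.

We have $\Lambda(w)\le\Lambda(S)\le u-1$. Both bounds are Poisson integrals of functions, so they are uniformly integrable martingales along $Z$ stopped at $\tau$. We may therefore remove the localization in It\^o's formula and obtain
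\begin{equation}\label{eq:ito}
\E\Lambda(g(Y))-\Lambda(S(z_0))=\frac12\,\E\int_0^\tau\Delta\Lambda(S)(Z_s)\,ds\ge0.
\end{equation}
Since $u(z_0)=\E f(X)$ and $w(z_0)=\|f(X)\|_q$, the value $S(z_0)$ is the right-hand side of \eqref{eq:main}. This proves the inequality.

\emph{Step 3: equality.} The Green function of $\{y>b\}$ is positive. Equality in \eqref{eq:ito} thus forces the continuous bracket in \eqref{eq:subharm} to vanish there, and Lemma~\ref{lem:gradient} gives the stated form of $f$. Conversely, constants give equality. For $f=C_m(\cdot-t)$, Property~\ref{prop:cauchy}(iii) gives
\begin{equation}\label{eq:extremal}
\frac{\|f(X)\|_q}{\E f(X)}=\frac{m}{m+\gamma_X},\qquad
\frac{\|g(Y)\|_q}{\E f(X)}=\frac{m+b}{m+\gamma_X}=1-\rho+\rho\,\frac m{m+\gamma_X}.
\end{equation}

It remains to treat $\|f(X)\|_q=0$, which can occur only for $n=1$. Write $f=f_1+f_2$, with nonzero summands carried by disjoint sets, and put $g_i=C_b*f_i$. By Property~\ref{prop:cauchy}(iv), $\|g_i(Y)\|_q\ge(1-\rho)\E f_i(X)>0$. By Property~\ref{prop:cauchy}(i), $g_1$ and $g_2$ are not proportional. So \eqref{eq:mink} gives \eqref{eq:main} with strict inequality.
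\end{proof}

\begin{remark}
Let $(X_s)_{0\le s\le1}$ be an isotropic Cauchy process. Apply Theorem~\ref{thm:main} conditionally on $X_{s_0}$ to the increments over $[s_0,s_1]$ and $[s_1,s_2]$, and then use \eqref{eq:mink}. This shows that $s\mapsto\|\E[f(X_1)|X_s]\|_q$ is concave, in analogy with Costa's concavity of entropy power~\cite{Costa}.
\end{remark}

\subsection{The Cauchy Information Curve}
\begin{theorem}[Solution of the Cauchy bottleneck]\label{thm:curve}
Under \eqref{eq:critical}, every encoder satisfies \eqref{eq:cauchy}, and
\begin{equation}\label{eq:curve}
F_r(R)=-\log\left(1-\rho+\rho e^{-R}\right),\qquad R\ge0.
\end{equation}
For $0<R<\infty$, an encoder $T$ attains $F_r(R)$ if and only if it has a statistic $T'$, sufficient for $X$, such that $T'-X$ is independent of $X$ and Cauchy with scale $\gamma_X/(e^R-1)$.
\end{theorem}

\begin{proof}
Decompose the posterior as $P_{X|T=t}=f_tP_X+\nu_t$, with $\nu_t$ singular. By Bayes' rule, $P_{Y|T=t}$ has density $g_t+\tilde g_t$ with respect to $P_Y$, where
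\[
g_t=C_{\gamma_A}*f_t,\qquad \tilde g_t=C_{\gamma_A}*(\nu_t/C_{\gamma_X}).
\]
Put $a_X(t)=\|f_t(X)\|_q$ and $a_Y(t)=\|(g_t+\tilde g_t)(Y)\|_q$. Inequality \eqref{eq:mink}, Theorem~\ref{thm:main} and Property~\ref{prop:cauchy}(iv) give
\begin{equation}\label{eq:pointwise}
a_Y(t)\ge(1-\rho)\big(\E f_t(X)+\nu_t(\R^n)\big)+\rho\,a_X(t)=1-\rho+\rho\,a_X(t).
\end{equation}
Taking the norm over $T$ and using \eqref{eq:mink} again,
\begin{equation}\label{eq:average}
e^{-L_r(Y;T)}=\|a_Y(T)\|_q\ge\|1-\rho+\rho\,a_X(T)\|_q\ge1-\rho+\rho\,e^{-L_r(X;T)}.
\end{equation}
This is \eqref{eq:cauchy}. For $T=X+N$ with $N$ Cauchy of scale $m$, we have $f_t=C_m(\cdot-t)/C_{m+\gamma_X}(t)$. By \eqref{eq:extremal}, $a_X\equiv m/(m+\gamma_X)$ and all the inequalities above are equalities. Taking $m=\gamma_X/(e^R-1)$, or a constant $T$ when $R=0$, proves \eqref{eq:curve}. The ``if'' statement follows because a sufficient statistic leaves the posteriors unchanged.

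Now let $T$ attain $F_r(R)$, with $0<R<\infty$. Then $L_r(X;T)=R$, and equality holds in \eqref{eq:average} and, for almost every $t$, in \eqref{eq:pointwise}. The former forces $a_X(T)=e^{-R}$ almost surely. The latter makes $\tilde g_t$ a multiple of $g_t$, so $\nu_t=0$ by Property~\ref{prop:cauchy}(i). It also makes $f_t$ an extremal of Theorem~\ref{thm:main}. Since $\E f_t(X)=1$ and $a_X(t)=e^{-R}<1$, \eqref{eq:extremal} gives
\[
f_t=C_m(\cdot-t')/C_{m+\gamma_X}(t'),\qquad m=\gamma_X/(e^R-1),
\]
for some $t'=t'(t)$. Thus $T'=t'(T)$ is sufficient for $X$.

The posteriors average to the prior, so the measure $\Pi=P_{T'}/C_{m+\gamma_X}$ satisfies $C_m*\Pi=1$. By Property~\ref{prop:cauchy}(i), $\Pi$ is Lebesgue measure. The density of $(X,T')$ is therefore $C_{\gamma_X}(x)C_m(t'-x)$.
\end{proof}

The curve \eqref{eq:curve} is \eqref{eq:lsib} at $\alpha=1$. Hence, for scalar Cauchy variables, the encoder of~\cite[Theorem~1]{PFA} minimizes $L_1(X;T)-\beta L_1(Y;T)$ over all encoders, for every $\beta>0$, and the critical value is $\beta^c=1/\rho$. The agreement of mutual and lautum information on that encoder reflects the symmetry of relative entropy between scalar Cauchy laws~\cite{CN,Verdu}.

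\begin{remark}
For $n\ge2$, the quantity $-\log\E a_X(T)$ is Gallager's function $E_0$ of the channel $X\to T$ at the parameter $2/(n-1)$. Taking expectations in \eqref{eq:pointwise} shows that \eqref{eq:curve} is also the exact tradeoff between the Gallager functions of $X\to T$ and $Y\to T$. For $n=3$ these are the two cutoff rates under the given input laws.
\end{remark}

\section{Non-Optimality in All Other Cases}
The parameters in \eqref{eq:critical} are forced. For $n=1$ and $r=0$, the next theorem recovers~\cite[Theorem~2]{PFA}. From that proof we borrow the idea of differencing the stationarity condition in $x$ and letting $t$ tend to infinity.

\begin{theorem}\label{thm:class}
Let $n\ge1$, $0<\alpha\le2$ and $0\le r\le1$. A stable linear encoder is optimal of order $r$ if and only if
\[
(\alpha,r)=(2,0)\qquad\text{or}\qquad(\alpha,r)=\Big(1,\frac2{n+1}\Big).
\]
\end{theorem}

For $\alpha<2$ we write, here and in the next section,
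\begin{equation}\label{eq:mixture}
Y=\sqrt{V_1}\,G_1,\qquad A=\sqrt{V_2}\,G_2,\qquad V=V_1+V_2,\qquad B=V_1/V\in(0,1).
\end{equation}
Given $(V_1,V_2,X)$, the vector $Y$ is Gaussian with mean $BX$ and covariance $B(1-B)V$ times the identity.

\begin{proof}
Sufficiency follows from \eqref{eq:gauss} and Theorem~\ref{thm:curve}. Suppose that $T=X+N$ is optimal. Put $M=A+N$ and
\[
\ell_X(x,t)=\frac{p_N(t-x)}{p_T(t)},\qquad \ell_Y(y,t)=\frac{p_M(t-y)}{p_T(t)},\qquad
\psi(s)=\begin{cases}s^{-r},&r>0,\\ \log s,&r=0.\end{cases}
\]

\emph{Step 1: stationarity.} Let $\eta$ be a finite sum of products $\eta_1(x)\eta_2(t)$ of continuous, compactly supported functions with integral zero. For small $\varepsilon$, the function $p_{XT}+\varepsilon\eta$ is a density with the same marginals. Its relative change, and that of the induced density $p_{YT}$, is uniformly $O(\varepsilon)$. We may thus differentiate at $\varepsilon=0$. Up to nonzero constants, the derivatives of $L_r(X;T)$ and $L_r(Y;T)$ are
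\[
\iint\eta(x,t)\,\psi(\ell_X(x,t))\,dx\,dt\quad\text{and}\quad
\iint\eta(x,t)\,\E[\psi(\ell_Y(Y,t))|X=x]\,dx\,dt.
\]
These two functionals of $\eta$ are linearly dependent. Otherwise some perturbation would decrease $L_r(X;T)$ and increase $L_r(Y;T)$. So there is $(\kappa_X,\kappa_Y)\ne(0,0)$ such that the continuous function
\[
\Xi(x,t)=\kappa_Y\E[\psi(\ell_Y(Y,t))|X=x]-\kappa_X\psi(\ell_X(x,t))
\]
annihilates every $\eta$. Hence $\Xi(x,t)-\Xi(0,t)$ does not depend on $t$.

If $\alpha=2$ and $r>0$, a Gaussian integration turns this statement into
\[
\kappa_Y'\big(e^{c|t-\rho^2x|^2}-e^{c|t|^2}\big)-\kappa_X'\big(e^{c'|t-x|^2}-e^{c'|t|^2}\big)=K(x)\,e^{c''|t|^2},
\]
with $c,c',c''>0$ and $(\kappa_X',\kappa_Y')\ne(0,0)$. Exponentials of polynomials that are distinct modulo constants are linearly independent. For $x\ne0$ the centers $0$, $\rho^2x$ and $x$ are distinct, so the identity is impossible. Assume from now on that $\alpha<2$.

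\emph{Step 2: a convolution equation.} By Property~\ref{prop:tails}, as $|t|\to\infty$, the ratios $\ell_X(x,t)$ and $\ell_Y(y,t)$ tend to positive limits that do not depend on $x$ or $y$. Moreover $|\psi(\ell_Y(y,t))|\le K(1+|y|)^{n+\alpha}$ uniformly in $t$, and $p_{Y|X}(y|x)=O(|y|^{-2n-2\alpha})$. By dominated convergence, $\Xi(x,t)-\Xi(0,t)$ tends to zero, so it vanishes identically. With $h_M=\psi(p_M)$ and $h_N=\psi(p_N)$, this reads
\begin{equation}\label{eq:conv}
\kappa_Y\big(\E[h_M(t-Y)|X=x]-\E[h_M(t-Y)|X=0]\big)=\kappa_X\big(h_N(t-x)-h_N(t)\big).
\end{equation}

\emph{Step 3: one of $h_M$ and $h_N$ is a polynomial.} Let $\vartheta$ be a Schwartz function whose Fourier transform has compact support away from the origin. By Property~\ref{prop:tails}, the derivatives of order $j$ of $h_M$ and $h_N$ are $O(|t|^{n+\alpha-j})$. For every $i$, the function $\vartheta$ is the $i$th iterated Laplacian of a Schwartz function. Hence $\vartheta*h_M$ and $\vartheta*h_N$ are integrable.

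Convolve \eqref{eq:conv} with $\vartheta$ and take Fourier transforms in $t$. With $\phi_x(\xi)=\E[e^{-i\xi\cdot Y}|X=x]$, we get
\begin{equation}\label{eq:fourier}
\kappa_Y\big(\phi_x(\xi)-\phi_0(\xi)\big)\,\widehat{\vartheta*h_M}(\xi)=\kappa_X\big(e^{-i\xi\cdot x}-1\big)\,\widehat{\vartheta*h_N}(\xi).
\end{equation}
For $\xi\ne0$, the functions $1$, $\phi_x(\xi)$ and $e^{-i\xi\cdot x}$ of $x$ are linearly independent. To see this, multiply them by $p_X(x)$ and take Fourier transforms at frequency $\theta$. The results are $e^{-\gamma_X^\alpha|\theta|^\alpha}$ times
\[
1,\quad z^{\gamma_Y^\alpha},\quad z^{\gamma_X^\alpha},\qquad\text{where } z=e^{|\theta|^\alpha-|\theta+\xi|^\alpha}.
\]
The exponents are distinct, and $z$ covers a nondegenerate interval as $\theta$ moves from $0$ to $-\xi$.

Thus \eqref{eq:fourier} gives $\kappa_Y\vartheta*h_M=\kappa_X\vartheta*h_N=0$ for every such $\vartheta$. One of $h_M$ and $h_N$ has its distributional Fourier transform supported at the origin, and is therefore a polynomial.

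\emph{Step 4: identifying the parameters.} We now know that $\psi(p)$ is a polynomial for some isotropic $\alpha$-stable density $p$. This excludes $r=0$, since $\log p(x)\sim-(n+\alpha)\log|x|$. So $p^{-r}$ is a polynomial in $|x|^2$ of some degree $d\ge1$, and
\[
p(x)=c|x|^{-2d/r}\big(1+O(|x|^{-2})\big).
\]
As $\alpha<2$, the second coefficient in Property~\ref{prop:tails} must vanish. Hence $\alpha=1$ and $r=2d/(n+1)$.

Suppose that $d\ge2$, which requires $n\ge3$. Then $\kappa_Yh_M=K_Y(|t|^2+\gamma_M^2)^d$ and $\kappa_Xh_N=K_X(|t|^2+\gamma_N^2)^d$, with $(K_X,K_Y)\ne(0,0)$. The terms of degrees $2d-1$ and $2d-2$ in $t$ of $(|t-y|^2+\gamma^2)^d$ are
\[
-2d|t|^{2d-2}\,t\cdot y\qquad\text{and}\qquad d|t|^{2d-2}(|y|^2+\gamma^2)+2d(d-1)|t|^{2d-4}(t\cdot y)^2.
\]
Fix $x\ne0$ in \eqref{eq:conv} and use \eqref{eq:mixture}. Degree $2d-1$ gives $K_X=K_Y\E[B|X=x]$. In degree $2d-2$, subtract the values at unit vectors $t$ parallel and orthogonal to $x$. This gives $K_X=K_Y\E[B^2|X=x]$. Since $0<B<1$, both constants vanish, a contradiction. Therefore $d=1$.
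\end{proof}

\section{The Shannon Information Curve in High Dimension}
For mutual information, \eqref{eq:mixture} presents the stable pair as a Gaussian pair with a fading state, a setting studied for oblivious relays in~\cite{SS}. In high dimension the encoder learns $V$ from $|X|^2/n$, but $B$ stays hidden. Let
\[
\omega(b,s)=-\tfrac12\log(1-b+be^{-2s}),\qquad
W(R)=\sup\big\{\E\,\omega(B,s(V)):\ s(\cdot)\ge0,\ \E s(V)\le R\big\}.
\]

\begin{theorem}\label{thm:shannon}
Fix $0<\alpha<2$ and the two scales, and let $F_0^{(n)}$ be the Shannon information curve in dimension $n$. For every $R>0$,
\[
\lim_{n\to\infty}\frac1nF_0^{(n)}(nR)=W(R)>I_{\rm linear}(R).
\]
The supremum defining $W(R)$ is attained by the solution $s=s_\beta(v)$ of
\begin{equation}\label{eq:water}
\E\left[\frac{B}{B+(1-B)e^{2s}}\ \Big|\ V=v\right]=\frac1\beta,
\end{equation}
where $\beta>\rho^{-\alpha}$ is determined by $\E s_\beta(V)=R$.
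\end{theorem}

\begin{proof}
Let $\epsilon_n=I(V;X)$, which equals $I(V_2;A)$ by scaling. The statistic $\log|X|^2=\log V+\log\chi_n^2$ is sufficient for $V$. Its variance is bounded in $n$, and $h(\log\chi_n^2)=-\frac12\log n+O(1)$. Hence $\epsilon_n\le\frac12\log n+O(1)$. Expanding $I(Y,V_1,V_2;T)$ in two ways gives, for every encoder,
\begin{equation}\label{eq:genie}
\big|I(Y;T)-I(Y;T|V_1,V_2)\big|\le\epsilon_n,
\end{equation}
because $I(V_1,V_2;T)\le I(V;X)$ and $I(V_1,V_2;T|Y)\le I(V_2;A)$.

\emph{Converse.} Let $I(X;T)\le nR$ and put $s(v)=I(X;T|V=v)/n$, so that $\E s(V)\le R$. Given $(V_1,V_2)$, the pair $(X,Y)$ is Gaussian with squared correlation $B$, and the law of $(X,T)$ depends only on $V$. By \eqref{eq:gauss} and \eqref{eq:genie}, $I(Y;T)\le nW(R)+\epsilon_n$.

\emph{Achievability.} Choose $0<v_0<\dots<v_J$ and $\sigma_1,\dots,\sigma_J>0$. If $|X|^2/n\in(v_{j-1},v_j]$, let $T=(j,X+\sigma_jG)$, with $G$ an independent standard Gaussian vector. Otherwise let $T$ be a fixed symbol. Since $|X|^2/n\to V$ in probability,
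\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\frac1nI(X;T)\le\sum_j\mathbb P(v_{j-1}<V\le v_j)\,\tfrac12\log(1+v_j/\sigma_j^2).
\end{equation}
Put $s(v)=\frac12\log(1+v/\sigma_j^2)$ on the $j$th interval and $s(v)=0$ elsewhere. Condition on $(V_1,V_2)$ with $v_{j-1}<V<v_j$. The encoder then outputs the index $j$ with probability tending to one. Estimate $Y$ by $V_1(X+\sigma_jG)/(V+\sigma_j^2)$ on that event and by zero otherwise. The mean squared error is at most $nV_1(1-B+Be^{-2s(V)}+o(1))$. The Gaussian rate-distortion bound, Fatou's lemma and \eqref{eq:genie} give
\[
\liminf_{n\to\infty}\frac1nI(Y;T)\ge\E\,\omega(B,s(V)).
\]
Any integrable allocation can be approximated in $L^1(P_V)$ by such functions $s$, on partitions so fine that the bound in \eqref{eq:rate} is arbitrarily close to $\E s(V)$. Since $\omega$ is $1$-Lipschitz in $s$, approximating allocations of mean slightly below $R$ proves the limit.

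\emph{Water-filling.} Differentiating the Laplace transforms gives $\E[B|V]=\rho^\alpha$. The left side of \eqref{eq:water} is the derivative in $s$ of $\E[\omega(B,s)|V=v]$, and it decreases strictly from $\rho^\alpha$ to $0$. So for $\beta>\rho^{-\alpha}$, the value $s_\beta(v)$ is the unique maximizer of $\E[\omega(B,s)|V=v]-s/\beta$. Comparison with $s=0$ gives $\E s_\beta(V)\le-\frac\beta2\E\log(1-B)<\infty$. This mean increases continuously from $0$ to $\infty$ with $\beta$. For the $\beta$ at which it equals $R$, the allocation $s_\beta$ is the unique maximizer in $W(R)$.

Finally, $V_2+e^{-2R}V_1$ has the law of $(1-\rho^\alpha+\rho^\alpha e^{-\alpha R})^{2/\alpha}V$. Thus the constant allocation $s\equiv R$ has the value $I_{\rm linear}(R)$, and it suffices to show that $s_\beta$ is not constant. The densities of $V_1$, $V_2$ and $V$ are of order $v^{-1-\alpha/2}$ at infinity. So the density of $B$ given $V=v$ is $O(v^{-\alpha/2})$ on compact subsets of $(0,1)$, and $B$ converges in law to a Bernoulli variable of mean $\rho^\alpha$ as $v\to\infty$. For each fixed $s$, the left side of \eqref{eq:water} then tends to $\rho^\alpha>1/\beta$. Hence $s_\beta(v)\to\infty$.
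\end{proof}

\section{Conclusion}
Among isotropic stable models and orders between mutual and lautum information, linear encoders solve exactly two bottleneck problems. One is the Gaussian IB. The other is the Cauchy bottleneck of order $2/(n+1)$, where Theorem~\ref{thm:main} replaces the EPI and determines both the curve and the optimal encoder. For mutual information in high dimension, the linear curve corresponds to spending the same rate at every norm of $X$, and the optimum instead adds Gaussian noise whose variance depends on that norm.

\appendices
\section{Stable Densities and Poisson Integrals}\label{app:stable}
Define $\Phi(k)=\int_k^1s^{-(n+1)/2}\,ds$ for $k>0$.

\begin{property}\label{prop:cauchy}
Assume \eqref{eq:critical}. All measures below are nonnegative and satisfy $\int C_1\,d\nu<\infty$.
\begin{itemize}
\item[(i)] For each $b>0$, the function $C_b*\nu$ determines $\nu$.
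\item[(ii)] For $c>0$, $m\ge0$ and $t\in\R^n$, the Poisson integral of $x\mapsto\Phi(c(|x-t|^2+m^2))$ is $\Phi(c(|x-t|^2+(m+y)^2))$.
\item[(iii)] If $U$ is Cauchy with scale $\gamma$, then $\|C_m(t-U)\|_q=\frac m{m+\gamma}C_{m+\gamma}(t)$.
\item[(iv)] $\|(C_{\gamma_A}*\nu)(Y)\|_q\ge(1-\rho)\int C_{\gamma_X}\,d\nu$.
\end{itemize}
\end{property}

\begin{proof}
(i) The identity $C_s*C_y=C_{s+y}$ determines $C_y*\nu$ for $y\ge b$, and analyticity determines it for all $y>0$. Its vague limit as $y\downarrow0$ is $\nu$.

(ii) For $n\ge2$, the function is an affine transform of $\int_m^\infty C_s(x-t)\,ds$, with coefficients that do not depend on $m$. Convolution with $C_y$ replaces $m$ by $m+y$. For $n=1$ this is the classical Poisson representation of $\log|z-t+im|$ in the upper half-plane.

(iii) Apply (ii) at $(0,\gamma)$ and use $\Lambda(k^{-(n+1)/2})=\Phi(k)/r$.

(iv) Apply the integral form of \eqref{eq:mink}, followed by (iii) with $U=Y$ and $m=\gamma_A$.
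\end{proof}

\begin{property}[Tails, see~\cite{Kol}]\label{prop:tails}
For $\alpha<2$, an isotropic $\alpha$-stable density $p$ on $\R^n$ is smooth and positive. As $|x|\to\infty$,
\[
p(x)=b_1|x|^{-n-\alpha}+b_2|x|^{-n-2\alpha}+O(|x|^{-n-3\alpha}),
\]
where $b_1>0$ and $b_2$ is a nonzero multiple of $\sin(\pi\alpha)$. Its derivatives of order $j$ are $O(|x|^{-n-\alpha-j})$.
\end{property}

The derivative bounds follow from the expansion: as a function of $|x|^2$, the density in dimension $n$ has derivative $-\pi$ times the density in dimension $n+2$.

\section{Technical Lemmas}\label{app:lemmas}
Assume \eqref{eq:critical}. Write $\bar x=(x,1)\in\R^{n+1}$ and define
\[
\sigma(dx)=(n+1)\frac{C_1(x)}{1+|x|^2}\,dx.
\]
Differentiating the kernel shows that the Poisson integral $U$ of a function $\varphi$ satisfies, at the point $(0,1)$,
\begin{equation}\label{eq:moments}
\int\varphi\,d\sigma=U-\partial_yU,\qquad \int x\varphi\,d\sigma=\nabla_xU,\qquad \int|\bar x|^2\varphi\,d\sigma=(n+1)U.
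\end{equation}
In particular, $\sigma$ is a probability measure.

\begin{lemma}\label{lem:potential}
For $\zeta\in\R^{n+1}$, let $k_\zeta(x)=1-2\zeta\cdot\bar x+|\zeta|^2|\bar x|^2$. If $\zeta\cdot\mathbf e\ge0$, then $\int\Phi(k_\zeta)\,d\sigma\le2\,\zeta\cdot\mathbf e$.
\end{lemma}

\begin{proof}
The case $\zeta=0$ is trivial. Otherwise write $\zeta/|\zeta|^2=(t,1+m)$, with $t\in\R^n$ and $m\in\R$. Then
\begin{equation}\label{eq:kform}
k_\zeta(x)=|\zeta|^2\big(|x-t|^2+m^2\big).
\end{equation}
Set $\kappa=|\zeta|^2(|t|^2+(1+|m|)^2)$. Since $|\zeta|^2(|t|^2+(1+m)^2)=1$ and $\zeta\cdot\mathbf e=|\zeta|^2(1+m)$,
\[
\kappa-1=2|\zeta|^2(|m|-m)\ge0,\qquad 2|\zeta|^2(1+|m|)=\kappa-1+2\,\zeta\cdot\mathbf e.
\]
Property~\ref{prop:cauchy}(ii), with $|m|$ in place of $m$, and the first identity in \eqref{eq:moments} give
\[
\int\Phi(k_\zeta)\,d\sigma=\Phi(\kappa)+\kappa^{-(n+1)/2}\big(\kappa-1+2\,\zeta\cdot\mathbf e\big).
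\]
As $\kappa\ge1$, we have $\Phi(\kappa)\le-(\kappa-1)\kappa^{-(n+1)/2}$. The integral is therefore at most $2\kappa^{-(n+1)/2}\,\zeta\cdot\mathbf e\le2\,\zeta\cdot\mathbf e$.
\end{proof}

\begin{lemma}[Sharp gradient estimate]\label{lem:gradient}
Let $f\ge0$ be nonzero, with $f$ and $\Lambda(f)$ integrable against $C_1$. Let $u$ and $\Lambda(w)$ be their Poisson integrals, and put $H=u-w$. At every point of the upper half-space,
\begin{equation}\label{eq:gradient}
H-y\,\partial_yH\ \ge\ \frac{|y\nabla u-H\mathbf e|^2}{(n+1)u}.
\end{equation}
If equality holds at some point, then $f$ is almost everywhere a constant or a multiple of some $C_m(\cdot-t)$.
\end{lemma}

\begin{proof}
The statement is invariant under translations and dilations, so we work at $(0,1)$. From now on $u$ and $w$ denote values at that point. Put $\mu_0=\int f\,d\sigma>0$ and $\mu_1=\int xf\,d\sigma$. For $v>0$, define
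\[
\Psi(v)=\mu_0-v-v\int\Lambda(f/v)\,d\sigma-\frac{|\mu_1|^2+(\mu_0-v)^2}{(n+1)u}.
\]
By \eqref{eq:moments}, $u-\partial_yu=\mu_0$ and $\nabla u-H\mathbf e=(\mu_1,w-\mu_0)$. Applied to $\Lambda(f)$, it also gives
\[
\partial_yw=w^r\Big(\Lambda(w)-\int\Lambda(f)\,d\sigma\Big)=-w\int\Lambda(f/w)\,d\sigma.
\]
So \eqref{eq:gradient} is the statement $\Psi(w)\ge0$. Since $w\le u$, it suffices to treat the following two ranges of $v$.

\emph{Case 1: $0<v\le\mu_0$.} The function $\Psi$ is homogeneous of degree one in $(f,v)$, so we may assume $v=1$. Choose
\[
\zeta=\frac{(\mu_1,\mu_0-1)}{(n+1)u},
\]
which satisfies $\zeta\cdot\mathbf e\ge0$. We have $\int\bar xf\,d\sigma=(n+1)u\,\zeta+\mathbf e$. With the last identity in \eqref{eq:moments}, this gives
\[
\int fk_\zeta\,d\sigma=\mu_0-2\,\zeta\cdot\mathbf e-(n+1)u|\zeta|^2.
\]
Consequently,
\begin{equation}\label{eq:split}
\Psi(1)=\int\big[fk_\zeta-1-\Lambda(f)+\Phi(k_\zeta)\big]\,d\sigma+\Big[2\,\zeta\cdot\mathbf e-\int\Phi(k_\zeta)\,d\sigma\Big].
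\end{equation}
For $k>0$, the strictly convex function $s\mapsto sk-1-\Lambda(s)$ has minimum $-\Phi(k)$, attained only at $s=k^{-(n+1)/2}$. So the first integrand in \eqref{eq:split} is nonnegative. The last bracket is nonnegative by Lemma~\ref{lem:potential}. Hence $\Psi(1)\ge0$.

If $\Psi(1)=0$, then $f=k_\zeta^{-(n+1)/2}$ almost everywhere. This is constant if $\zeta=0$. Otherwise, by \eqref{eq:kform}, it is a multiple of $C_{|m|}(\cdot-t)$, where $m\ne0$ because $f$ is locally integrable.

\emph{Case 2: $\mu_0<v\le u$.} Differentiating and using $\Lambda(s)\le s-1$, we obtain, throughout this range,
\[
\Psi'(v)=-r\int\Lambda(f/v)\,d\sigma-r\,\frac{v-\mu_0}{u}\ \ge\ r\,(v-\mu_0)\Big(\frac1v-\frac1u\Big)\ge0.
\]
Thus $\Psi(v)\ge\Psi(\mu_0)\ge0$. If $\Psi(v)=0$, then $\Psi(\mu_0)=0$, and Case~1 identifies $f$.
\end{proof}

\end{document}
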